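# Exact Minimax Constants for the Persistence Diagrams of Jump Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise continuous signal on $[0,1]^d$, $d\ge2$, is observed in Gaussian noise on a grid of $n$ points. We estimate the persistence diagrams of the offsets of its jump set, assumed to have $\mu$-reach at least $R$. Henneuse (2024a) showed that the rate $(\log n/n)^{1/d}$ is attainable. For known parameters with $0<\mu<1$ and $R\le1/24$, we determine the minimax bottleneck risk up to a factor $1+o(1)$ in every homological degree. We assume that the jump set stays away from the boundary of the cube and that its triple points are negligible, the latter being automatic in the plane. The risk is $\frac12\kappa^{1/d}\tau_n$, where $\tau_n\asymp(\log n/n)^{1/d}$ is explicit and $\kappa$ depends on the degree: $\kappa=3/2$ in degree zero and $\kappa=2+\sqrt3$ in degrees $1,\dots,d-1$. Estimating the offsets themselves requires $\kappa\ge3+2\sqrt2$, so bounding the bottleneck distance by the Hausdorff distance cannot give either constant.

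## Introduction

Locating the discontinuities of a noisy signal is a standard problem of non-parametric regression. We observe, at the $n=N^d$ points $x_i$ of the grid $\{1/N,\dots,1\}^d$,
$$X_i=f(x_i)+\sigma\xi_i,\tag{1}$$
where the $\xi_i$ are independent standard Gaussian variables. We are interested in the set $D_f$ of discontinuities of $f:[0,1]^d\to\mathbb R$.

Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995) obtained minimax rates for boundaries that admit a regular parametrization. Henneuse (2024a) assumes instead that $D_f$ has positive $\mu$-reach, which permits corners and junctions. That paper estimates $D_f$ in Hausdorff distance and then applies the stability theorem to the offsets of $D_f$. For jumps larger than $l$, its high-probability bound on the bottleneck error is
$$\frac{4(1+\sqrt d)}{\mu}\left(\frac{1024\,\sigma^2\log n}{l^2n}\right)^{1/d}.\tag{2}$$
Its lower bound concerns the Hausdorff distance and does not transfer to diagrams, since distant sets can have the same diagram.

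Minimax rates for diagrams are known in other models. Chazal et al. (2013) treat the support of a sampled measure, and Henneuse (2024b, c) treats the sublevel sets of the signal itself. Arnal et al. (2024) improve the stability theorem for subsets of a submanifold with positive reach. None of these works gives an exact constant.

Exact constants are known for sup-norm estimation of smooth functions (Korostelev, 1993; Donoho, 1994), where they come from an extremal bump and a count of its possible positions. We follow this scheme. The new difficulty is that a diagram responds to several bumps jointly.

### Contribution

We find how far (2) can be improved. Our class is that of Henneuse (2024a), with a margin at the boundary of the cube and a condition on triple points. For $d\ge2$, $0<\mu<1$ and $R\le1/24$, we prove lower and upper bounds that match asymptotically, constants included.

In the plane the condition on triple points is automatic, and the minimax risk in degree $s$ is equivalent to
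$$c_s\,\frac\sigma l\left(\frac{1-\mu^2}{\mu^2}\right)^{1/4}\sqrt{\frac{\log n}{n}},\qquad c_0=\frac{\sqrt3}{4},\quad c_1=\frac{1+\sqrt3}{4}.$$
For $\mu=1/\sqrt2$, these constants are about $0.43$ and $0.68$, whereas (2) gives about $437$. If the condition on triple points is dropped when $d\ge3$, we determine the constant only up to a factor $2^{1/d}$.

Section 1 sets up the model, Section 2 gives the estimators and upper bounds, and Section 3 gives the lower bounds. The proofs are in the appendices.

## 1 Framework

Let $d\ge2$ and $Q=[0,1]^d$, and let $B(x,r)$ denote an open Euclidean ball. For a compact set $K$, write $d_K$ for its distance function, $K^\beta=\{d_K\le\beta\}$ for its offsets, and $\Gamma_K(z)$ for the set of points of $K$ nearest to $z$. The generalized gradient of $d_K$ has norm
$$|\nabla_K(z)|=\operatorname{dist}(z,\operatorname{conv}\Gamma_K(z))/d_K(z).$$
The set $K$ has $\mu$-reach at least $R$ if $|\nabla_K|\ge\mu$ on $\{0<d_K<R\}$ (Chazal et al., 2009).

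Fix $\sigma,l>0$, $\mu\in(0,1)$, $R\in(0,1/24]$ and a nondecreasing modulus $\omega$ with $\omega(0+)=0$. The first four assumptions are those of Henneuse (2024a).

- **A1.** There are finitely many open subsets $M_i$ of $Q$ whose closures cover $Q$, and $|f(x)-f(y)|\le\omega(|x-y|)$ when $x,y$ lie in the same $M_i$.
- **A2.** Each value $f(x)$ is the limit of $f$ at $x$ along some $M_i$.
- **A3.** The set $K=\bigcup_i\partial M_i$ has $\mu$-reach at least $R$.
- **A4.** At every point of $K$, $\limsup f-\liminf f>l$.

It follows that $K=D_f$. We call the connected components of $\mathbb R^d\setminus K$ *regions*, and we add two assumptions.

- **A5.** $K$ is nonempty and contained in $[R,1-R]^d$. Some condition at the boundary is needed, since otherwise a whole region can lie between the design and a face of $Q$.
- **A6.** The set of points lying on the boundary of three or more regions has zero $(d-1)$-dimensional Hausdorff measure. For $d=2$ this follows from A1–A5 (Lemma 1).

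Let $\mathcal F$ be the class defined by A1–A6.

For a continuous $g:Q\to\mathbb R$, let $\operatorname{dgm}_s(g)$ be the degree-$s$ persistence diagram of its sublevel sets, over a fixed field. Put $\operatorname{dgm}_s(K)=\operatorname{dgm}_s(d_K)$. Offsets taken in $\mathbb R^d$ give the same diagram, because they retract onto their intersections with $Q$. These persistence modules are q-tame, and the bottleneck distance $d_b$ equals their interleaving distance (Chazal et al., 2016). In particular, $d_b(\operatorname{dgm}_s g,\operatorname{dgm}_s g')\le\|g-g'\|_\infty$.

Set $\alpha=\arcsin\mu$ and $J=N^{d-1}$. A circular cone of half-angle $\alpha$ and height $1$ has volume $V=|B^{d-1}|\tan^{d-1}\alpha/d$, where $|B^{d-1}|$ is the volume of the unit ball of $\mathbb R^{d-1}$. Define $\tau_n$ by $nl^2V\tau_n^d=\sigma^2\log J$, that is,
$$\tau_n=\left(\frac{(d-1)\sigma^2}{|B^{d-1}|\,l^2}\Big(\frac{1-\mu^2}{\mu^2}\Big)^{\frac{d-1}2}\frac{\log n}{n}\right)^{1/d}.$$
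Finally, put
$$\kappa_0=\tfrac32,\qquad\kappa_s=2+\sqrt3\quad(1\le s\le d-1).$$

All the parameters are fixed and known. Constants $C$ may depend on them. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the class.

## 2 Estimation of the diagrams

Let $\delta=(\log n/n)^{1/d}$. Choose integers $L\to\infty$ with $L\le\log\log n$ and $L^{2d}\omega(\sqrt\delta)\to0$. Set
$$a=L^3\delta,\qquad\eta=L^6\sqrt\delta,\qquad h\sim\delta/L,\qquad w\sim\sqrt\delta/L^2,$$
with $Nh/L$ and $1/w$ integers. Then
$$h+a\eta+w\sqrt a=o(\delta),\qquad\sqrt a+a/w=o(\eta).\tag{3}$$
Fix $\epsilon\in(0,1)$ and put $t_s=(\sqrt{\kappa_s}+\epsilon)^{2/d}\tau_n$.

**Pilot estimator.** *Cells* are the cubes $\prod_i(k_ih,(k_i+1)h]$ contained in $Q$, with $k_i$ integers. *Blocks* are defined likewise with side $L^3h$. The centre $y$ of a cell has the window $W_y=B(y,a)$. The observations at points of $(L/N)\mathbb Z^d$ form the pilot sample.

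Let $P$ be the set of centres $y$ such that $W_y$ contains two blocks whose pilot means differ by more than $l/2$. If there is none, let $P$ be a single point. This is a version of the estimator of Henneuse (2024a).

**Local statistic.** Each cell $H$ contains $n_h\sim nh^d$ observations outside the pilot sample. Let $\hat f_H$ be their mean. For a ball $B$, set
$$S_y(B)=\Big(\frac{n_h}{\sigma^2\log J}\min_{c\in\mathbb R}\sum_{H\subset W_y\cap B}(\hat f_H-c)^2\Big)^{1/2}.$$
This is a scan statistic in the sense of Arias-Castro et al. (2005). It is large when a jump enters $B$ near $y$.

**Degree zero.** Split $P$ into clusters $P_i$ by joining points at distance at most $R$. For $i\ne j$, let $\mathcal Y_{ij}$ be the set of $(y,y')\in P_i\times P_j$ with $|y-y'|\le\operatorname{dist}(P_i,P_j)+3a$. Writing $z=(y+y')/2$, put
$$\bar D_{ij}=\min_{(y,y')\in\mathcal Y_{ij}}\sup\Big\{r+r':\ r,r'\in[0,\sqrt d],\ S_y(B(z,r))+S_{y'}(B(z,r'))\le2\sqrt{3/2}+\epsilon\Big\}.$$
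Take a minimum spanning tree for the weights $\bar D_{ij}-t_0$. The estimate consists of $(0,\infty)$ and one point $(0,D/2)$ for each edge weight $D$ of this tree.

**Positive degrees.** For a nonempty compact $A\subset Q$, define
$$G_A(x)=\max_{z\in\mathbb R^d}\big\{d_A(z)^2-2|z-x|^2\big\}.$$
This is a Lasry–Lions (1986) regularization. For finite $A$, its level sets are skin surfaces in the sense of Edelsbrunner (1999). Lemma 2 shows that $G_A$ is $C^1$ and that $\sqrt{G_A}$ has the same diagrams as $A$. Define also the set of near-critical contacts
$$\mathcal C(A)=\big\{(z,y)\in Q\times A:\ d_A(z)\ge R/2,\ \max(G_A(z),|z-y|^2)\le d_A(z)^2+\eta^2\big\}.$$

A node $x$ of the grid $Q\cap w\mathbb Z^d$ is *active* if $|\nabla G_P(x)|\le\eta$ and $G_P(x)\ge R^2/2$. For an active $x$, let
$$Y(x)=\{y:\ (z,y)\in\mathcal C(P)\text{ for some }z\text{ with }|z-x|\le\eta\},$$
and let $b_x$ be the point of $[1/2,1]$ nearest to $\log|Y(x)|/\log J$. A ball $B$ is *accepted at $x$* if
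$$S_y(B)+S_{y'}(B)\le2\sqrt{1+b_x}+\epsilon\qquad\text{for all }y,y'\in Y(x)\text{ with }|y-y'|\ge2a.$$
Set
$$\bar G(x)=\sup\big\{r^2-2|z-x|^2:\ |z-x|\le\eta,\ 0\le r\le\sqrt d,\ B(z,r)\text{ is accepted at }x\big\}.$$

Let $F=\bar G-G_P-t_1\sqrt{G_P}$ at active nodes and $F=0$ at the other nodes. Extend $F$ multilinearly to $Q$, and put $\hat G=G_P+F$. Let $\chi$ be the continuous function equal to $0$ on $(-\infty,R^2/4]$, equal to $\sqrt{\,\cdot\,}$ on $[R^2/2,\infty)$, and affine in between. The estimate is $\operatorname{dgm}_s(\chi\circ\hat G)$.

In every degree, if the result is not a diagram within distance $2a$ of $\operatorname{dgm}_s(P)$, we return $\operatorname{dgm}_s(P)$ instead. Call the final estimator $\widehat{\operatorname{dgm}}_s$.

**Theorem 1.** *For $0\le s\le d-1$,*
$$\limsup_{n\to\infty}\ \tau_n^{-1}\sup_{f\in\mathcal F}\mathbb E\,d_b\big(\widehat{\operatorname{dgm}}_s,\operatorname{dgm}_s(D_f)\big)\le\tfrac12(\sqrt{\kappa_s}+\epsilon)^{2/d}.$$

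Without A6, the loss is small.

**Proposition 1.** *Over the class defined by A1–A5, Theorem 1 holds with $t_s$ and the right-hand side both multiplied by $2^{1/d}$.*

Both results are proved in Appendix B.

## 3 Lower bounds

**Theorem 2.** *For $0\le s\le d-1$,*
$$\liminf_{n\to\infty}\ \tau_n^{-1}\inf_{\hat D}\sup_{f\in\mathcal F}\mathbb E\,d_b\big(\hat D,\operatorname{dgm}_s(D_f)\big)\ge\tfrac12\kappa_s^{1/d},$$
*where the infimum is over all estimators.*

Letting $\epsilon\to0$ in Theorem 1 gives the main result.

**Corollary 1.** *For $0\le s\le d-1$, the minimax bottleneck risk over $\mathcal F$ in degree $s$ is $\big(\tfrac12\kappa_s^{1/d}+o(1)\big)\tau_n$.*

The two constants can be understood informally as follows. To move a critical value by $t$, the jump set must grow two facing conical spikes of height $t$. They need only be aligned to within about $\sqrt t$. So there are about $J^{1/2}$ places for the pair and, at each place, about $J^{1/2}$ positions for each spike.

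In degree zero, only the closest pair matters. Detecting one pair among $J^{3/2}$ gives $\kappa_0=3/2$. In positive degree, each place can carry its own point of the diagram, so one must count the pairs exactly. Both false alarms and misses must then be avoided, which gives $(\sqrt{3/2}+\sqrt{1/2})^2=2+\sqrt3$.

The filtration itself is strictly harder to estimate than its diagrams, even far from $D_f$.

**Proposition 2.** *With the infimum over all estimators $\hat g$ of the distance function,*
$$\liminf_{n\to\infty}\ \tau_n^{-1}\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\sup_{x\in Q:\ d_{D_f}(x)\ge R}|\hat g(x)-d_{D_f}(x)|\ge\tfrac12(3+2\sqrt2)^{1/d}.$$

The Hausdorff distance dominates this loss, and $3+2\sqrt2>2+\sqrt3$. Hence no bound obtained from the Hausdorff error through the stability theorem can match Corollary 1. Theorem 2 and Proposition 2 are proved in Appendix C.

## 4 Conclusion

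Over $\mathcal F$, the rate in (2) is optimal in every degree, and the best constant is given by Corollary 1. It is of order $\mu^{-(d-1)/d}$ as $\mu\to0$ and vanishes as $\mu\to1$. It is strictly smaller for connected components than for holes.

We do not know whether A6 can be removed from Corollary 1 when $d\ge3$. In these dimensions three domains can share their whole boundary and still be quite regular (Pankka and Wu, 2026). We do not know whether this is compatible with A3.

## A Geometric lemmas

We use two known facts about a compact set $K$ of $\mu$-reach at least $R$.

- From every $x$ with $0<d_K(x)<R$ starts a unit-speed curve along which $d_K$ increases at rate at least $\mu$ until it reaches $R$ (Lieutier, 2004; Chazal et al., 2009).
- The inclusions $K^\beta\subset K^{\beta'}$, for $0<\beta<\beta'<R$, are homotopy equivalences (Grove, 1993).

**Lemma 1.** *Assume A1–A5. Let $U$ be a region and $p\in\partial U$.*

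*(a) There is a $1$-Lipschitz curve $\gamma$ on $[0,R/2]$ with $\gamma(0)=p$ and $B(\gamma(t),\mu t)\subset U$ for all $t$.*

*(b) There are finitely many regions, and $f$ has a limit $f_U(p)$ at $p$ along $U$. There are two regions whose limits at $p$ differ by more than $l$.*

*(c) Under A6, there is a region $U'$ with $p\in\partial U'$ and $|f_U(p)-f_{U'}(p)|\ge l$.*

*(d) If $d=2$, then A6 holds.*

*Proof.* (a) Apply the first fact at points of $U$ tending to $p$, and use the Arzelà–Ascoli theorem.

(b) By (a), each region contains a ball of radius $\mu R/2$ within distance $R$ of $K$, so there are finitely many. The connected set $U\cap Q$ avoids every $\partial M_i$, so it lies in one $M_i$. Thus $f$ extends continuously from $U\cap Q$ to its closure. By A2, the oscillation of $f$ at $p$ is the largest difference between the limits along regions. Now apply A4.

(c) Every ball $B$ around $p$ meets $U$ and another region. Hence $\partial U\cap B$ separates two small balls, and so has positive $(d-1)$-dimensional measure. By A6 it contains a point on the boundary of exactly two regions, $U$ and some $U'$. Their limits at that point differ by more than $l$. Shrink $B$ along a sequence for which $U'$ is constant, and pass to the limit.

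(d) If three regions had three common boundary points, the curves in (a) would give a planar embedding of the graph $K_{3,3}$. So there are finitely many triple points; compare Ball and Carstensen (2015). ∎

**Lemma 2.** *Let $K,P\subset Q$ be nonempty compact sets, $G=G_K$ and $x\in Q$.*

*(a) The maximum defining $G(x)$ is attained at a unique point $z=z_K(x)$, and $m=2x-z$ lies in $\operatorname{conv}\Gamma_K(z)$. The gradient $\nabla G(x)=4(z-x)$ is $4$-Lipschitz, and the flow of $-\nabla G$ preserves $Q$.*

*(b) If $d_H(K,P)\le a$, then $|G_K-G_P|\le Ca$ and $|\nabla G_K-\nabla G_P|\le C\sqrt a$ on $Q$.*

*(c) $\operatorname{dgm}_s(\sqrt G)=\operatorname{dgm}_s(K)$.*

*(d) Suppose that $K$ has $\mu$-reach at least $R$. If $|\nabla G(x)|\le\lambda$, then either $G(x)\le\lambda^2/(4\mu^2)$, or $d_K(z)\ge R$ and $G(x)\ge R^2-\lambda^2/8$. Moreover, $\operatorname{dgm}_s(\chi\circ G)=\operatorname{dgm}_s(K)$.*

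*Proof.* (a) The function $z\mapsto d_K(z)^2-|z-x|^2$ is a minimum of affine functions. So the objective is strongly concave. Its optimality condition is $z-m=2(z-x)$ for some $m\in\operatorname{conv}\Gamma_K(z)$. Danskin's theorem gives
$$\nabla G(x)=4(z-x)=2(z-m)=4(x-m).$$
Nearest points satisfy $\langle z-z',p-p'\rangle\ge0$ for $p\in\Gamma_K(z)$ and $p'\in\Gamma_K(z')$. Hence $\langle z-z',m-m'\rangle\ge0$, and
$$|(z-m)-(z'-m')|\le|(z+m)-(z'+m')|=2|x-x'|.$$
This is the Lipschitz bound. The field $-\nabla G$ points towards $m\in Q$, so its flow preserves $Q$.

(b) Both maximizers lie in $[-1,2]^d$, where the two objectives differ by at most $Ca$. Strong concavity then gives $|z_K(x)-z_P(x)|^2\le Ca$.

(c) For $\lambda>0$ and $z\in Q$, let $\Psi_z(x)=G(x)+(2+\lambda)|x-z|^2$ and $G^\lambda(z)=\min_Q\Psi_z$. The function $G+2|\cdot-z|^2$ is a maximum of affine functions. So $\Psi_z$ is strongly convex, and its minimizer $\pi(z)$ depends continuously on $z$. We have $G(\pi(z))\le G^\lambda(z)\le G(z)$. For $x$ on the segment $[z,\pi(z)]$,
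$$G^\lambda(x)\le\Psi_x(\pi(z))\le G^\lambda(z),\qquad G(x)\le\Psi_z(x)\le\Psi_z(z)=G(z).$$
Thus $\pi$ is a homotopy inverse of every inclusion $\{G\le c\}\subset\{G^\lambda\le c\}$. So $G$ and $G^\lambda$ have the same diagrams.

The definition of $G$ gives $0\le G\le2d_K^2$ and $G^\lambda\ge d_K^2$. Evaluating $\Psi_z$ halfway between $z$ and a nearest point of $K$ gives $G^\lambda\le(1+\lambda/4)d_K^2$. Let $\lambda\to0$ and use stability.

(d) The alternative follows from $|\nabla G(x)|\ge2d_K(z)|\nabla_K(z)|$ and $G(x)=d_K(z)^2-|\nabla G(x)|^2/8$. In particular, $G$ has no critical value in $(0,R^2)$. Its gradient flow then shows that the inclusion $\{\sqrt G\le\beta\}\subset\{\chi\circ G\le\beta\}$ is a homotopy equivalence for each $\beta>0$. Conclude by (c). ∎

The next lemma says that only errors near critical points affect the diagram.

**Lemma 3.** *Let $G=G_K$, and let $E:Q\to\mathbb R$ be $\lambda$-Lipschitz with $|E|\le\lambda^2$. Put $g=\chi\circ G$ and $\hat g=\chi\circ(G+E)$. If $|\hat g-g|\le\vartheta$ on $\{|\nabla G|\le e^8\lambda\}$, then $d_b(\operatorname{dgm}_s\hat g,\operatorname{dgm}_sg)\le\vartheta$.*

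*Proof.* Let $\Phi_t$ be the flow of $-\nabla G$. Since $\nabla G$ is $4$-Lipschitz, $|\nabla G(\Phi_tx)|$ varies by a factor at most $e^8$ over $t\in[0,2]$. So on this interval it is either always at most $e^8\lambda$ or always at least $\lambda$. We claim that in both cases, for $t\in[0,2]$,
$$\hat g(\Phi_1x)\le g(x)+\vartheta,\qquad g(\Phi_1x)\le\hat g(x)+\vartheta,\qquad g(\Phi_tx)\le g(x),\qquad\hat g(\Phi_tx)\le\hat g(x)+2\vartheta.$$
In the first case, this follows from the hypothesis and the monotonicity of $g$ along the flow. In the second case, $G+E$ is also nonincreasing along the trajectory, and $G(\Phi_1x)\le G(x)-\lambda^2$. So the inequalities hold even with $\vartheta=0$.

The first two inequalities show that $\Phi_1$ maps each filtration into the $\vartheta$-shift of the other. The last two show that $\Phi_1\circ\Phi_1$ is homotopic to the inclusions. This is a $\vartheta$-interleaving. ∎

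We now count near-critical contacts. The proof uses the midpoint parametrization of Minty (1962). The boxes play the role of the caps in the approximation of convex bodies (Dudley, 1974). A *plate* is a box with $d-1$ sides of length $C\eta$ and one side of length $C\eta^2$.

**Lemma 4.** *Let $A\subset Q$ be a nonempty compact set.*

*(a) The pairs $(z,y)\in\mathcal C(A)$ whose midpoints lie in a given ball of radius $O(\eta)$ have $z$ in one ball of radius $O(\eta)$ and $y$ in one plate.*

*(b) The midpoints of the pairs in $\mathcal C(A)$ are covered by $O(\eta^{-(d-1)})$ balls of radius $\eta$.*

*Proof.* Take two pairs $(z,y)$ and $(z',y')$. Write $u=z-y$ and $q=(z+y)/2$, and put $\Delta y=y'-y$, and similarly for the other variables. Expanding $|z-y'|^2\ge|u|^2-\eta^2$ and its symmetric counterpart gives
$$2\langle u,\Delta y\rangle\le|\Delta y|^2+\eta^2,\qquad-2\langle u',\Delta y\rangle\le|\Delta y|^2+\eta^2.\tag{4}$$
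Adding these gives $\langle\Delta z,\Delta y\rangle\ge-\eta^2$. With $D=|\Delta q|^2+\eta^2$, it follows that $|\Delta z|^2+|\Delta y|^2\le4D$. Then (4) gives $\langle u,\Delta y\rangle=O(D)$. Since $|u|\ge R/2$, this proves (a).

Next,
$$|u'|^2\le d_A(z')^2+\eta^2\le G_A(z)+2|\Delta z|^2+\eta^2\le|u|^2+O(D),$$
and symmetrically. Hence $\langle u,\Delta u\rangle=O(D)$. Since $q=y+u/2$, we get $\langle u,\Delta q\rangle=O(D)$.

Cut $Q$ into cubes of a small fixed side $c$. In a cube containing midpoints, fix one pair, with vector $u_0$. Two midpoints in this cube with $|\Delta q|\ge\eta$ satisfy
$$|\langle u_0,\Delta q\rangle|\le C(c+\eta)|\Delta q|\le|u_0||\Delta q|/2.$$
So an $\eta$-separated set of midpoints in the cube projects injectively onto an $\eta/2$-separated subset of $u_0^\perp$. This proves (b). ∎

Since $h\le\eta^2$, a plate contains $O(\eta^{d+1}/h^d)=J^{1/2+o(1)}$ cell centres. Also $\eta^{-(d-1)}=J^{1/2+o(1)}$.

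## B Proof of Theorem 1 and Proposition 1

Throughout, $K=D_f$ and $n$ is large. For $p\in K$, let $y(p)$ be the centre of the cell containing $p$.

### B.1 The pilot and the local statistic

Each block contains about $L^d\log n$ pilot observations. So, on an event $\mathcal E_0$ of probability at least $1-n^{-2}$, the noise in every block mean is at most $l/10$.

Work on $\mathcal E_0$. If $W_y$ misses $K$, it lies in one region, and $y\notin P$. If $p\in K$, Lemma 1(a, b) gives two balls of radius $\mu a/3$ in $W_{y(p)}$ on which the values of $f$ differ by at least $l-2\omega(2a)$. Each of them contains a block, so $y(p)\in P$. Thus
$$d_H(P,K)\le a,\qquad y(p)\in P\quad\text{for all }p\in K.$$
We now condition on a pilot sample in $\mathcal E_0$. The variables $\hat f_H$ are independent of it.

Put
$$Z_y^2=\frac{n_h}{\sigma^2\log J}\sum_{H\subset W_y}(\hat f_H-\mathbb E\hat f_H)^2.$$
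If $|y-y'|\ge2a$, then $(Z_y^2+Z_{y'}^2)\log J$ is a chi-square variable with $O(L^{4d})=o(\log J)$ degrees of freedom. Gaussian concentration of the norm gives, for all $u\ge0$,
$$\mathbb P\big(Z_y+Z_{y'}>2\sqrt u+\epsilon/2\big)\le J^{-u-\epsilon^2/25}.\tag{5}$$

Let $S_y^0(B)$ be the statistic computed from the means $\mathbb E\hat f_H$. Then $|S_y(B)-S_y^0(B)|\le Z_y$ for every $B$. If $W_y\cap B$ misses $K$, it lies in one region, and $S_y^0(B)\le CL^{3d/2}\omega(2a)=o(1)$. Therefore
$$W_y\cap B\cap K=\emptyset\quad\Longrightarrow\quad S_y(B)\le Z_y+o(1).\tag{6}$$

In the other direction, the circular cone is the least visible way for a jump to enter a ball.

**Lemma 5.** *Let $p\in K$ and $y=y(p)$. Let $z_0\in Q$ satisfy $|z_0-p|\ge R/2$ and $B(z_0,|z_0-p|)\cap W_y\cap K=\emptyset$. Let $|z-z_0|\le2\eta$, $B=B(z,r)$ and $u=(r-|z-p|)_+/\tau_n$. If $S_y(B)+Z_y\le10$, then*
$$u^{d/2}\le S_y(B)+Z_y+o(1).$$

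*Proof.* Since $S_y^0(B)$ is nondecreasing in $r$, it suffices to prove $S_y^0(B)\ge u^{d/2}-o(1)$ for $0<u\le20$.

Define the height $\zeta(x)=\langle x-p,p-z_0\rangle/|p-z_0|$. On $W_y$ we have $|x-z|=|p-z|+\zeta(x)+O(a\eta)$, and likewise with $z_0$ in place of $z$. Let $U$ be the region containing the convex set $W_y\cap B(z_0,|z_0-p|)$, so that $p\in\partial U$. By (3), there is $\varsigma=o(\delta)$ such that
$$W_y\cap\{\zeta<-\varsigma\}\subset U,\qquad W_y\cap\{\zeta<u\tau_n-\varsigma\}\subset B.$$

Take $U'$ from Lemma 1(c), and its curve $\gamma$ from Lemma 1(a). For $t\le a/4$, the ball $B(\gamma(t),\mu t)$ lies in $U'\cap W_y$. Since it misses $U$, we have $\zeta(\gamma(a/4))\ge\mu a/4-\varsigma\gg\tau_n$.

Let $0<v<u\tau_n$. The curve reaches height $v/\cos^2\alpha$ at some time $t\in[v/\cos^2\alpha,a/4]$. So $U'\cap W_y$ contains a ball of radius $v\sin\alpha/\cos^2\alpha$ centred at that height. Its section at height $v$ is a $(d-1)$-dimensional ball of radius $v\tan\alpha$.

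Reducing the radius of the $d$-dimensional ball by $\sqrt d\,h$ changes the squared radius of this section by $o(\delta^2)$. If $v<u\tau_n-\varsigma-\sqrt d\,h$, every point of the reduced section lies in a cell contained in $U'\cap W_y\cap B$. Integrating in $v$, we can select
$$k'=\big(V(u\tau_n)^d-o(\delta^d)\big)/h^d$$
such cells. There are also $k\ge(a/h)^d/C\gg k'$ cells in $U\cap W_y\cap B$. The means on the two families are separated by at least $l-2\omega(2a)$. Hence
$$S_y^0(B)^2\ge\frac{n_h}{\sigma^2\log J}\,(l-2\omega(2a))^2\,\frac{kk'}{k+k'}=u^d-o(1).\qquad∎$$

### B.2 Positive degrees

Write $\kappa=2+\sqrt3$.

**Step 1: contact points.** Let $x$ be active, $z_0=z_K(x)$ and $r_0=d_K(z_0)$. Lemma 2(a, b, d) and (3) give $|z_0-x|\le\eta/3$ and $r_0\ge R$. The point $z_0$ is within $\eta$ of $\operatorname{conv}K$, so $z_0\in Q$ by A5. Since $\nabla G_K$ is $4$-Lipschitz,
$$G_K(z_0)\le r_0^2+4|z_0-x|^2\le r_0^2+4\eta^2/9.$$
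As $a=o(\eta^2)$, it follows that $(z_0,y(p))\in\mathcal C(P)$ for every $p\in\Gamma_K(z_0)$. Hence $y(p)\in Y(x)$.

By Lemma 2(a) and Carathéodory's theorem, $2x-z_0$ is a convex combination of at most $d+1$ points of $\Gamma_K(z_0)$. Keep a maximal $3a$-separated subset of these points, and move the weight of each discarded point to a kept point within distance $3a$. We obtain points $p_i$ and weights $\nu_i$, depending only on $f$ and $x$, with
$$\Big|\sum_i\nu_ip_i-(2x-z_0)\Big|\le3a.\tag{7}$$
The vectors $p_i-z_0$ all have length $r_0$, and their weighted sum has length at most $\eta$. Thus $\nu_ir_0\le(1-\nu_i)r_0+\eta$, that is,
$$\nu_i\le\tfrac12+o(1).\tag{8}$$
In particular there are at least two points $p_i$. The centres $y_i=y(p_i)$ belong to $Y(x)$ and are at least $2a$ apart.

**Step 2: a good event.** By Lemma 4, $\mathcal C(P)$ is covered by $J^{1/2+o(1)}$ products of a ball of radius $O(\eta)$ and a plate. Only $O((\eta/w)^d)=J^{o(1)}$ nodes lie within $\eta$ of each ball, and $Y(x)\neq\emptyset$ for active $x$. So there are at most $J^{1/2+o(1)}$ active nodes, and $\sum_x|Y(x)|\le J^{1+o(1)}$. Consequently,
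$$|Y(x)|\le J^{b_x+o(1)},\qquad\sum_{x\text{ active}}J^{b_x}\le J^{1+o(1)}.$$

Let $\mathcal E_1$ be the event that, at every active $x$,
$$Z_y+Z_{y'}\le2\sqrt{1+b_x}+\epsilon/2\qquad(y,y'\in Y(x),\ |y-y'|\ge2a),$$
$$Z_{y_i}+Z_{y_j}\le2\sqrt{1-b_x}+\epsilon/2\qquad(i\ne j).$$
By (5), its complement has conditional probability at most
$$\sum_x\Big(|Y(x)|^2J^{-1-b_x}+(d+1)^2J^{-1+b_x}\Big)J^{-\epsilon^2/25}\le J^{-\epsilon^2/26}.$$

**Step 3: the error at a node.** We show that on $\mathcal E_1$, at every active $x$,
$$0\le\bar G(x)-G_K(x)\le2t_1\sqrt{G_K(x)}+o(\delta).\tag{9}$$
The ball $B(z_0,r_0)$ is accepted, by (6). This gives the left inequality.

Now let $B(z,r)$ be accepted, with $|z-x|\le\eta$, and put $u_i=(r-|z-p_i|)_+/\tau_n$. Since $b_x\ge1/2$,
$$\big(\sqrt{1+b_x}+\sqrt{1-b_x}\big)^2=2+2\sqrt{1-b_x^2}\le\kappa.$$
Lemma 5 therefore gives $u_i^{d/2}+u_j^{d/2}\le2\sqrt\kappa+2\epsilon$ for $i\ne j$. By convexity, $(u_i+u_j)\tau_n\le2t_1$. Apply this to the two largest $u_i$ and use (8), to get $\sum_i\nu_iu_i\tau_n\le t_1+o(\delta)$.

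Squaring $r\le|z-p_i|+u_i\tau_n$ and averaging, we obtain
$$r^2\le\sum_i\nu_i|z-p_i|^2+2r_0t_1+o(\delta).$$
Expanding around $z_0$ and using (7),
$$\sum_i\nu_i|z-p_i|^2-2|z-x|^2=G_K(x)-|z-z_0|^2+O(a\eta).$$
Since $r_0=\sqrt{G_K(x)}+o(1)$, this proves (9).

**Step 4: the error in the diagram.** Put $E=\hat G-G_K=(G_P-G_K)+F$. By (9) and Lemma 2(b), $|E|\le Ca$, and $E$ has Lipschitz constant at most $C(\sqrt a+a/w)=o(\eta)$. At active nodes,
$$|E|\le t_1\sqrt{G_K}+o(\delta).\tag{10}$$

Let $x'\in Q$ satisfy $|\nabla G_K(x')|\le\eta/2$. Lemma 2(d) leaves two cases.

- If $G_K(x')=O(\eta^2)$, then $\chi\circ G_K$ and $\chi\circ\hat G$ both vanish at $x'$.
- If $G_K(x')\ge R^2-\eta^2$, all vertices of the grid cube containing $x'$ are active. On this cube, $F$ is multilinear and $G_P-G_K$ varies by $O(w\sqrt a)=o(\delta)$. So (10) holds at $x'$ too.

In both cases, $|\chi(\hat G(x'))-\chi(G_K(x'))|\le t_1/2+o(\delta)$. Apply Lemma 3 with $\lambda=\eta/(2e^8)$, and then Lemma 2(d). The bottleneck error is at most $t_1/2+o(\delta)$.

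### B.3 Degree zero

The components of $K^\beta$ do not change for $0<\beta<R$. They partition $K$ into $O(1)$ compact sets $K_i$ with connected offsets and mutual distances $D_{ij}\ge2R$. The clusters of $P$ can be numbered so that $d_H(P_i,K_i)\le a$.

The finite points of $\operatorname{dgm}_0(K)$ are $(0,D/2)$, where $D$ ranges over the edge weights of a minimum spanning tree for $(D_{ij})$. The sorted list of these weights is $1$-Lipschitz in $(D_{ij})$ for the sup norm. So an error at most $t_0/2+o(\delta)$ follows once we prove
$$0\le\bar D_{ij}-D_{ij}\le2t_0+o(\delta).\tag{11}$$

**Counting pairs.** Let $A=P_i\cup P_j$, $(y,y')\in\mathcal Y_{ij}$ and $z=(y+y')/2$. The triangle inequality gives $d_A(z)\ge|z-y|-3a$. For every $z'$,
$$d_A(z')^2\le\tfrac12(|z'-y|^2+|z'-y'|^2)=|z'-z|^2+|z-y|^2,$$
so $G_A(z)\le|z-y|^2$. Hence both $(z,y)$ and $(z,y')$ belong to $\mathcal C(A)$.

Cover the midpoints of the pairs $(z,y)$ by $J^{1/2+o(1)}$ balls, using Lemma 4(b). Each ball confines $y$ to a plate, and confines $z$ and $y'=2z-y$ to balls of radius $O(\eta)$. Applying Lemma 4(a) to $(z,y')$ then confines $y'$ to a plate as well. Thus $|\mathcal Y_{ij}|\le J^{3/2+o(1)}$.

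**The good event.** Fix $(p,p')\in K_i\times K_j$ with $|p-p'|=D_{ij}$. Then $(y(p),y(p'))\in\mathcal Y_{ij}$. Let $\mathcal E_1$ now be the event that, for all $i\ne j$,
$$Z_y+Z_{y'}\le2\sqrt{3/2}+\epsilon/2\quad\text{on }\mathcal Y_{ij},\qquad Z_{y(p)}+Z_{y(p')}\le\epsilon/2.$$
By (5), it fails with conditional probability at most $J^{-\epsilon^2/26}$.

**Proof of (11).** For any pair in $\mathcal Y_{ij}$, the window $W_y$ can meet $K$ only in $K_i$, and $W_{y'}$ only in $K_j$. By (6), the radii $r=d_{K_i}(z)$ and $r'=d_{K_j}(z)$ satisfy the constraint defining $\bar D_{ij}$. Their sum is at least $D_{ij}$, which gives the left inequality.

For the pair $(y(p),y(p'))$, take $z_0=(p+p')/2$. The ball $B(z_0,D_{ij}/2)$ misses $K_i\cup K_j$, and $|z-z_0|=O(h)$. So Lemma 5 applies at both $p$ and $p'$. For any radii satisfying the constraint, it gives $u^{d/2}+u'^{d/2}\le2\sqrt{3/2}+2\epsilon$. Hence
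$$r+r'\le|z-p|+|z-p'|+2t_0\le D_{ij}+2t_0+O(h),$$
which proves (11).

### B.4 End of the proofs

On $\mathcal E_0$, the diagram of $P$ is within $a$ of the truth, so the final error is at most $3a$. On $\mathcal E_0\cap\mathcal E_1$, the estimate is not replaced by $\operatorname{dgm}_s(P)$, and the error is at most $t_s/2+o(\delta)$. The error is always bounded by a constant. The risk is therefore at most
$$t_s/2+o(\delta)+3aJ^{-\epsilon^2/26}+Cn^{-2}=t_s/2+o(\delta).$$
This proves Theorem 1.

Assumption A6 was used only to choose $U'$ in Lemma 5. Suppose that no such $U'$ exists. By Lemma 1(b), there are then two regions $U',U''\ne U$ whose limits at $p$ are $f_U(p)+c'$ and $f_U(p)+c''$, with $|c'|,|c''|<l$ and $|c'-c''|>l$.

As in Lemma 5, select $k'$ cells in each of them and $k\gg k'$ cells in $U$. The average of all the selected means is $f_U(p)+o(1)$. So their centred sum of squares is at least
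$$k'(c'^2+c''^2-o(1))\ge k'(l^2/2-o(1)).$$
Lemma 5 thus holds with $u^{d/2}/\sqrt2$ in place of $u^{d/2}$. The rest of the proof is unchanged, with $t_s$ multiplied by $2^{1/d}$. This proves Proposition 1. ∎

## C Proof of Theorem 2 and Proposition 2

Fix $\kappa>1$, and put $t=\kappa^{1/d}\tau_n$ and $L=\log\log n$. We write $t'=t(1-C/L)$ for a sufficiently large constant $C$. Place the origin at the centre of $Q$ and write points as $z=(v,\zeta)\in\mathbb R^{d-1}\times\mathbb R$. Set
$$\rho=\tfrac1{12},\qquad\rho_0=2\rho,\qquad\rho_1=\rho_0+Lt,\qquad w_0=\sqrt{\rho_1^2-\rho_0^2}\asymp\sqrt{Lt}.$$

### C.1 The signals

The two *base bodies* are the closed $\rho$-neighbourhoods of the discs $\{|v|\le4\rho,\ \zeta=\pm3\rho\}$. Their inner faces lie at $\zeta=\pm\rho_0$. Replace these faces by graphs $\zeta=\pm\phi^\pm(v)$, where the $\phi^\pm$ are $\cot\alpha$-Lipschitz, equal to $\rho_0$ for $|v|\ge\rho$, and uniformly $\rho_0+o(1)$. Let $f$ be $l(1+1/n)$ times the indicator of the two modified bodies.

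Then $f\in\mathcal F$. Only A3 needs checking. Suppose that $0<d_K(z)<\rho/2$.

- If $B(z,\rho/2)$ misses the set $\{|v|\le\rho,\ ||\zeta|-\rho_0|\le\rho/2\}$, then $K$ coincides in this ball with the boundary of the base bodies. That boundary has reach $\rho$, so $z$ has a unique nearest point.
- Otherwise, $K$ is a single $\cot\alpha$-Lipschitz graph in this ball. For $p\in\Gamma_K(z)$, the ball $B(z,d_K(z))$ misses the vertical cone of half-angle $\alpha$ at $p$ on the other side of the graph. So the vectors $(z-p)/|z-p|$ have vertical components of the same sign and of size at least $\sin\alpha=\mu$.

In both cases $|\nabla_K(z)|\ge\mu$. Finally, $R\le1/24=\rho/2$.

Let $q_1,\dots,q_M$ be the points of $10w_0\mathbb Z^{d-1}$ with $|q_j|\le\rho/2$. We call them *sites*. Around each site choose $M'$ *positions*, within distance $\sqrt{t/L}$ of it and at mutual distances at least $3t\tan\alpha$. We can arrange that both $M$ and $M'$ are $J^{1/2+o(1)}$.

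Start with $\phi^\pm=\phi$, a fixed profile with Lipschitz constant $o(1)$. A *spike* at a position $v_0$ on one face replaces the profile of that face by its minimum with
$$\phi(v_0)-t+\cot\alpha\,|v-v_0|.$$
This preserves the conditions above. The spike adds to the body a set squeezed between two cones of heights $(1\pm o(1))t$. Since $Nt\to\infty$, it contains $(1+o(1))nVt^d$ design points. Distinct spikes are disjoint.

The centred and normalized sums of the observations over the possible spikes are sufficient statistics. They are independent Gaussian variables of variance $1$. Their mean is $0$ if the spike is absent and $\sqrt{(\kappa+o(1))\log J}$ if it is present. We raise all the latter means to their maximum $A$. This only helps the statistician, who can recover the original experiment by rescaling and adding noise.

### C.2 Two statistical facts

Consider the $M'$ statistics $Y_k$ of one face at one site. Let $\mathbb P_0$ be their law with no spike, and $\mathbb P_1$ their law with one spike at a uniformly chosen position. Then
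$$\Lambda=\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1{M'}\sum_ke^{AY_k-A^2/2}.$$
We have $\Lambda\ge1$ as soon as $\max_kY_k\ge A/2+(\log M')/A$. The Gaussian tail therefore bounds the affinity from below:
$$\varpi:=\int\min(d\mathbb P_0,d\mathbb P_1)\ge J^{\frac12-\frac{(\kappa+1)^2}{8\kappa}+o(1)}.\tag{12}$$
The exponent is negative because $\kappa>1$. The affinity between $\mathbb P_0^{\otimes2}$ and $\mathbb P_1^{\otimes2}$ is at least $\varpi^2$.

**Lemma 6.** *Let $\theta_1,\dots,\theta_M$ be independent fair bits. Given $\theta$, observe independent variables with laws $\mathbb Q_{\theta_j}$, where $\mathbb Q_0$ and $\mathbb Q_1$ have affinity $\varpi'$. If $M\varpi'\to\infty$, the probability that an estimator equals $|\theta|=\sum_j\theta_j$ tends to $0$, uniformly over estimators.*

*Proof.* Write each $\mathbb Q_i$ as a mixture that gives weight $\varpi'$ to a common law. Reveal which observations were drawn from the common law, and reveal the bits of all the others. The remaining bits are conditionally independent and fair. Their number is binomial with mean $M\varpi'\to\infty$. So the largest conditional atom of $|\theta|$ tends to $0$ in probability. ∎

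### C.3 Degree zero

Let $1<\kappa<3/2$ and $\phi\equiv\rho_0$. Under the null hypothesis there is no spike. Under the alternative, a uniformly chosen site receives one spike on each face, at independent uniform positions.

The only finite point of the diagram is $(0,\rho_0)$ under the null. Under the alternative, the tips are horizontally within $2\sqrt{t/L}$ of each other, so the death time lies in $[\rho_0-t,\rho_0-t']$. The diagrams are thus at distance at least $t'$.

The likelihood ratio is $M^{-1}\sum_j\Xi_j$, where the $\Xi_j$ are independent products of two copies of $\Lambda$. We use a truncated second moment, as in Ingster (1997). Under $\mathbb P_1$, the term of $\Lambda$ at the true position is $J^{(\kappa-1)/2+o_{\mathbb P}(1)}$, and the other terms have total mean at most $1$. Since $\kappa-1<1/2$,
$$\mathbb E_0\big[\Xi_1\mathbf 1_{\Xi_1>M/L}\big]=\mathbb P_1^{\otimes2}(\Xi_1>M/L)\to0.$$
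Under the null, the average of the $\Xi_j\mathbf 1_{\Xi_j\le M/L}$ has mean $1-o(1)$ and variance at most $1/L$. So the likelihood ratio tends to $1$ in $L^1$, and the total variation distance tends to $0$.

By the triangle inequality, the two Bayes risks sum to at least $(1-o(1))t'$. Letting $\kappa\uparrow3/2$ proves Theorem 2 for $s=0$.

### C.4 Positive degrees

Let $1\le s\le d-1$, $k=d-1-s$ and $1<\kappa<2+\sqrt3$. Let $\Sigma_j\subset\mathbb R^{d-1}$ be translates of one round $k$-sphere of radius $2w_0$, with $q_j\in\Sigma_j$. For $k=0$, each is a pair of points. Let $\varrho(v)$ be the distance to $\bigcup_j\Sigma_j$, and take
$$\phi(v)=\sqrt{\rho_1^2-\min(\varrho(v),w_0)^2}.$$
This carves a groove around each $\Sigma_j\times\{0\}$ in which a ball of radius $\rho_1$ just fits.

For $\theta\in\{0,1\}^M$, put one spike on each face at every site with $\theta_j=1$. Call the resulting jump set $K_\theta$. It also depends on the positions of the spikes.

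**Lemma 7.** *Whatever the positions, $|\theta|\ne|\theta'|$ implies $d_b(\operatorname{dgm}_sK_\theta,\operatorname{dgm}_sK_{\theta'})\ge t'$.*

*Proof.* We compute a rank by Alexander duality. Define the disjoint tubes
$$\mathcal T_j=\{\operatorname{dist}(v,\Sigma_j)<w_0,\ |\zeta|<\rho_0\}.$$
We identify $\Sigma_j$ with $\Sigma_j\times\{0\}$, and let $\pi_j:\mathcal T_j\to\Sigma_j$ be the nearest-point projection. Put $\psi(z)=\varrho(v)w_0+|\zeta|\rho_0$.

*Distances in a tube.* On $\mathcal T_j$ we have
$$\rho_1^2-3\psi\le d_{K_0}^2,\qquad d_{K_\theta}^2\le\rho_1^2-\psi.\tag{13}$$
For the second inequality, move $v$ along a normal ray of $\Sigma_j$ until $\varrho=w_0$. The two points at heights $\pm\rho_0$ over the new location lie in $K_\theta$. So
$$d_{K_\theta}(z)^2\le(w_0-\varrho(v))^2+(\rho_0-|\zeta|)^2\le\rho_1^2-\psi(z).$$
For the first, let $(v',\zeta')\in K_0$, and put $\varrho'=\min(\varrho(v'),w_0)$ and $\zeta''=\min(|\zeta'|,\rho_1)$. Then $\varrho'^2+\zeta''^2\ge\rho_1^2$. The squared distance from $(v',\zeta')$ to $z$ is at least
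$$(\varrho'-\varrho(v))^2+(\zeta''-|\zeta|)^2\ge\rho_1^2-2\varrho(v)w_0-2|\zeta|\rho_1\ge\rho_1^2-3\psi(z).$$

*The rank in a tube.* Let $O_j(\beta)=\mathcal T_j\cap\{d_{K_\theta}>\beta\}$ and $T_j=\mathcal T_j\cap\{\psi<2\rho_1t\}$. Both $T_j$ and $\mathcal T_j$ deformation retract onto $\Sigma_j$ along the fibres of $\pi_j$. Take
$$\beta_0\in[\rho_1-7t,\ \rho_1-6t],\qquad\beta\in[\rho_1-t',\ \rho_1).\tag{14}$$
From (13) and $d_H(K_\theta,K_0)\le2t$ we get
$$O_j(\beta)\subset T_j\subset O_j(\beta_0)\subset\mathcal T_j.$$

All spikes lie in $\{|\zeta|\ge\rho_0\}$. So a point of $\Sigma_j$ at horizontal distance at least $w_0$ from every spike is at distance at least $\rho_1$ from $K_\theta$. If $\theta_j=0$, it follows that $\Sigma_j\subset O_j(\beta)$. The map $H_k(O_j(\beta))\to H_k(O_j(\beta_0))$ then has rank $\dim H_k(S^k)$.

Suppose that $\theta_j=1$. A point of $T_j$ with $\pi_j(z)=q_j$ satisfies $|v-q_j|<2\rho_1t/w_0=O(\sqrt{t/L})$. Its squared distance to the tip on the same side is at most $(\rho_1-t)^2+O(t/L)\le(\rho_1-t')^2$. So $O_j(\beta)$ lies in the contractible set $T_j\setminus\pi_j^{-1}(q_j)$.

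For $k\ge1$, the rank is therefore $0$. For $k=0$ it is $1$, since $O_j(\beta)$ contains the other point of $\Sigma_j$. In both cases the rank is $\dim H_k(S^k)-1$.

*The rest of the complement.* Let $\rho_0<\beta<\rho_1$. Every point of the cylinder $\{|v|\le4\rho,\ |\zeta|\le4\rho\}$ outside the tubes is vertically within $\rho_0$ of $K_\theta$. Outside the cylinder, $K_\theta^\beta$ agrees with the $\beta$-offset of the base bodies, and that offset contains the cylinder.

Hence $\mathbb R^d\setminus K_\theta^\beta$ is the disjoint union of the open sets $O_j(\beta)$ and the complement of the offset of the base bodies. That offset is a union of two intersecting convex bodies. So its complement is connected and has no reduced homology in degree $k\le d-2$.

*Duality.* The offsets are semialgebraic, and Alexander duality is natural under inclusions. Therefore, throughout the range (14),
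$$\operatorname{rank}\big(H_s(K_\theta^{\beta_0})\to H_s(K_\theta^\beta)\big)=M\dim H_k(S^k)-|\theta|.$$
Suppose that the two diagrams are at distance less than $t'$. Then the modules are $\vartheta$-interleaved for some $\vartheta<t'$. The map for $K_\theta$ from level $\rho_1-7t$ to level $\rho_1-t'+\vartheta$ factors through the map for $K_{\theta'}$ from level $\rho_1-7t+\vartheta$ to level $\rho_1-t'$. Both pairs of levels satisfy (14), so $|\theta|\ge|\theta'|$. By symmetry, $|\theta|=|\theta'|$. ∎

Now draw the bits $\theta_j$ and the positions independently and uniformly. By (12),
$$M\varpi^2\ge J^{\frac32-\frac{(\kappa+1)^2}{4\kappa}+o(1)}\to\infty,$$
because $\kappa^2-4\kappa+1<0$ for $1<\kappa<2+\sqrt3$. By Lemma 7, an estimate with error less than $t'/2$ determines $|\theta|$. By Lemma 6, this happens with probability tending to $0$. The Bayes risk is thus at least $(1-o(1))t'/2$. Letting $\kappa\uparrow2+\sqrt3$ completes the proof of Theorem 2. ∎

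### C.5 Proof of Proposition 2

Let $1<\kappa<3+2\sqrt2$ and $\phi\equiv\rho_0$. Draw independent fair bits $\theta_j$. When $\theta_j=1$, put a single spike at a uniform position of site $j$ on the upper face.

Let $z_j=(q_j,\rho)$. If $\theta_j=1$, then $R\le d_K(z_j)\le\rho-t'$. If $\theta_j=0$, then $d_K(z_j)=\rho$, because all spikes are horizontally at least $w_0$ away and $(\rho-t)^2+w_0^2\ge\rho^2$. So an estimate with loss less than $t'/2$ determines $\theta$.

By (12),
$$M\varpi\ge J^{1-\frac{(\kappa+1)^2}{8\kappa}+o(1)}\to\infty,$$
because $\kappa^2-6\kappa+1<0$. Lemma 6 shows that the Bayes risk is at least $(1-o(1))t'/2$. Let $\kappa\uparrow3+2\sqrt2$. ∎
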